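# Approximability of Attacks on Local Link Prediction: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who wants to hide links in a social network can delete observed edges to lower their similarity scores. Optimal attacks are known to be NP-hard for all nine standard local metrics. We ask whether the choice of metric matters once approximate attacks are allowed, and show that the metrics fall into three classes. For Common Neighbors and Adamic-Adar, the largest achievable decrease can be approximated within a constant. For Resource Allocation and Salton, a logarithmic factor is achievable but no constant is, unless P = NP. For Jaccard, Sørensen, Hub Promoted, Hub Depressed and Leicht, a factor of $k^{1-\varepsilon}$ is NP-hard, where $k$ is the budget, even on trees. For every homogeneous degree normalization, a single parameter determines whether a constant factor is possible. We also identify two special cases in which the harder metrics admit constant-factor attacks.

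## 1 Introduction

Many link predictors score a pair of nodes by counting common neighbors and normalizing the count by degrees. The normalizations look interchangeable. The Salton metric, for example, divides by the geometric mean of the two degrees, and the Sørensen metric by their arithmetic mean.

The parties being analyzed may be able to keep some edges from being observed. Zhou, Michalak, Rahwan, Waniek and Vorobeychik [1] model this as deleting at most $k$ edges to minimize the weighted similarity of a set of target links. For general target sets, they give the same hardness result and the same algorithm for all local metrics.

We ask whether *the normalization changes how hard it is to find a good attack*. A deletion removes common neighbors, but it also lowers degrees, which raises the scores of other target links. We show that the balance between these two effects governs approximability. When they nearly cancel, the attacker faces the maximum independent set problem.

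On the algorithmic side, we prove worst-case guarantees for greedy deletion, although the objective is not monotone. The guarantees improve on *separated* instances, in which no observed edge joins two endpoints of target links. The table lists the approximation factors, where $E$ is the set of observed edges.

| Metric | Arbitrary instances | Separated instances |
|---|---|---|
| Common Neighbors | 1.6 (known [1]) | 1.6 |
| Adamic-Adar | 16 | 2.3 |
| Resource Allocation, Salton | $O(\log\lvert E\rvert)$; every constant is NP-hard | 3.2 |
| Jaccard, Sørensen, Hub Promoted, Hub Depressed, Leicht | $k^{1-\varepsilon}$ is NP-hard | $k^{1-\varepsilon}$ is NP-hard; 5.1 for large budgets |

**Related Work.** The closest work is [1]. It proves a $(1-1/\mathrm e)$ guarantee for the decrease in Common Neighbors and in the global Katz metric. For the other eight local metrics it gives only a solution-dependent bound. Waniek et al. [2] prove NP-completeness for ranking-based objectives. Dey and Medya [3] study the parameterized complexity of reducing common-neighbor counts, and give a 2-approximation for the number of deletions needed to remove all common neighbors. Their formulations deliberately ignore the normalization. Zhou, Michalak and Vorobeychik [4] study defenses against an attacker with one target link. To our knowledge, no worst-case ratio or superconstant hardness of approximation was known for the decrease in any of the eight normalized metrics.

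Both of our reductions start from the hub gadget of [1] and rely on the hardness of independent set [5, 6, 7]. The analysis of greedy deletion adapts the recurrence of Nemhauser, Wolsey and Fisher [8].

## 2 Problem Formulation

### 2.1 Similarity Metrics

Let $G=(V,E)$ be the observed graph. Write $d(u)$ for the degree of $u$ and $N(u,v)$ for the set of common neighbors of $u$ and $v$. Every metric is zero when $N(u,v)$ is empty. We use the two families of [1].

A *Common Neighbor Degree* (CND) metric is $\mathsf{Sim}(u,v)=\sum_{w\in N(u,v)}1/\varphi(d(w))$. Here $\varphi(d)$ is $1$ for Common Neighbors (CN), $\ln d$ for Adamic-Adar (AA), and $d$ for Resource Allocation (RA).

A *Weighted Common Neighbor* (WCN) metric is $\mathsf{Sim}(u,v)=c/g$, where $c=|N(u,v)|$. With $x=d(u)$ and $y=d(v)$, the denominators $g$ are:

| Salton | Jaccard | Sørensen | Hub Promoted | Hub Depressed | Leicht |
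|---|---|---|---|---|---|
| $\sqrt{xy}$ | $x+y-c$ | $(x+y)/2$ | $\min(x,y)$ | $\max(x,y)$ | $xy$ |

### 2.2 Attack Model

The attacker has a set $H$ of *target links* with weights $\omega_{uv}\ge0$. Target links are unobserved, so they are not edges of $G$. Their endpoints are the *target nodes*. Let $f(G)=\sum_{uv\in H}\omega_{uv}\mathsf{Sim}(u,v)$. The *gain* of an attack $S\subseteq E$ is $F(S)=f(G)-f(G-S)$. We study *Prob-Gain*:
$$\mathrm{OPT}_k=\max_{S\subseteq E}\ F(S)\quad\text{s.t.}\quad |S|\le k.$$
An algorithm has *factor* $C$ if its gain is always at least $\mathrm{OPT}_k/C$.

The gain is the quantity approximated in the guarantees of [1]. The remaining similarity admits no finite factor, because deciding whether it can be made zero is NP-hard [1]. In our algorithms we treat arithmetic on scores as exact.

## 3 Attacking Local Similarity Metrics

We first introduce the quantities that distinguish the metrics. We then prove the lower bounds, give the algorithms, and finish with special cases.

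A *wedge* is a path $u$–$w$–$v$ with $uv\in H$. It has *ends* $u,v$ and *center* $w$. Its *weight* is $\omega_{uv}/\varphi(d(w))$ for a CND metric and $\omega_{uv}/g$ for a WCN metric, so $f$ is the total weight of all wedges. The *load* $\ell(e)$ of an edge $e$ is the total weight of the wedges containing it.

A deletion destroys the wedges through the deleted edge and *never lowers the weight of a surviving wedge*. For Jaccard this holds because $g$ is the size of the union of the two neighborhoods.

### 3.1 Classification of Normalizations

**Definition 1.** A *homogeneous metric* is a WCN metric $c/g(d(u),d(v))$ in which:

- $g$ is positive, symmetric and nondecreasing on $(0,\infty)^2$;
- $g(tx,ty)=t^q g(x,y)$ for some fixed $q$ and all $t>0$;
- $g(\cdot,1)$ is continuous and piecewise $C^1$, and $g$ is computable to any precision in polynomial time.

Its *local elasticity* at $x$ is $\mathrm d\ln g(x,1)/\mathrm d\ln x$. Its *elasticity* $\theta$ is the supremum of the local elasticities.

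Salton has $\theta=1/2$. Sørensen, Hub Promoted, Hub Depressed and Leicht have $\theta=1$.

To include Jaccard we need a discrete counterpart. For a WCN metric, let $\sigma(x,y)$ be the similarity of two nodes of degrees $x,y$ with exactly one common neighbor. Put
$$\eta(x,y)=(x-1)\left(\frac{\sigma(x-1,y)}{\sigma(x,y)}-1\right)\quad(x\ge2),\qquad \eta(1,y)=0.$$

**Definition 2.** Let $K,R\ge1$ and $0\le\gamma\le1/2$. A pair of positive integers $(a,b)$ with $a\ge4K$ is *$(K,\gamma,R)$-flat* if, with $s=\sigma(a,a)$, we have $\eta(a,b)\sigma(a,b)\le Rs$, and every integer $x\in[a-K,a]$ satisfies
$$\eta(x,b)\ge1-\gamma,\qquad s/R\le\sigma(x,b)\le Rs.$$

### 3.2 Hardness Results

For a graph $\Gamma$ on $\{1,\dots,n\}$, let $\alpha$ be its independence number, $\delta_i$ the degree of $i$, and $\nu(I)$ the number of edges inside a vertex set $I$. Removing one endpoint of each such edge shows that $|I|-\nu(I)\le\alpha$. We use two known results.

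**Fact A** [5, 6]. For every $\xi>0$, it is NP-hard to distinguish $\alpha\ge n^{1-\xi}$ from $\alpha\le n^{\xi}$.

**Fact B** [7]. There is an integer $c_0\ge1$ with the following property. Given $r\ge1$ and a 3SAT formula of size $N$, one can compute in time $\mathrm{poly}(N,2^r)$ a graph $\Gamma$ of maximum degree at most $2^{c_0r}$ and an integer $1\le k\le n$, such that $\alpha\ge k$ if the formula is satisfiable and $\alpha\le k/2^r$ otherwise.

Fact B is the derandomized graph product, with expander walks of length $O(r)$, applied to the bounded-degree gap instances given by the PCP theorem.

To *blow up* $\Gamma$ by $m$ means to replace each vertex by an $m$-clique and to join the cliques of adjacent vertices completely. This preserves $\alpha$ and makes every degree at least $m-1$.

Our first reduction adds decoy links that cancel almost all the benefit of a deletion.

**Lemma 1.** *Let $(a,b)$ be $(K,\gamma,R)$-flat and let $s=\sigma(a,a)$. Let $\Gamma$ have degrees at most $\Delta$, and let $\lambda,M$ be positive integers with $M\le\lambda\delta_i$ for all $i$. In time $\mathrm{poly}(n,a,b,\lambda,R)$ one can build a separated instance on a tree, with weights in $\{1,\lambda\}$, such that:*

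1. *every independent set $I$ yields an attack with $|I|$ edges and gain at least $sM|I|$;*
2. *every attack with at most $K$ edges has gain at most*
$$s\Big[\max_I\big(M|I|-\lambda\nu(I)\big)+K\big(2R+4\lambda\Delta(\gamma+1/a)\big)\Big].$$

*Proof.* Let $p=\sigma(a,b)$ and $h=\eta(a,b)p$, so that $p/2\le h\le Rs$. Choose integers $t_i\ge0$ with
$$Ms\le\lambda\delta_is-t_ih\le(M+2R)s.\tag{1}$$
Then $t_ih\le\lambda\Delta s$, $t_ip\le2\lambda\Delta s$, and $t_i\le2R\lambda\Delta$. Build the instance as follows.

- Join a hub $o$ to nodes $u_1,\dots,u_n$.
- Give each $u_i$ another $a-1$ new neighbors, called *ordinary*.
- Give each ordinary neighbor of $u_i$ another $t_i$ new neighbors, called *decoys* of $u_i$.
- Attach $b-1$ leaves to each decoy.
- Make $u_iu_j$ a target link of weight $\lambda$ for each edge $ij$ of $\Gamma$.
- Make each pair consisting of $u_i$ and one of its decoys a target link of weight 1.

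The instance is separated, and every target link has exactly one common neighbor. The decoy links of $u_i$ initially contribute $t_i(a-1)p$ to $f$.

Let $\psi(x)=x\sigma(x,b)$. The definition of $\eta$ gives $\psi(a-1)=(a-1)p+h$ and
$$\frac{\psi(x-1)}{\psi(x)}=\frac{x-1+\eta(x,b)}{x}\ge1-\frac{2\gamma}{a}\qquad(a-K\le x\le a).\tag{2}$$

First, let $I$ be independent and delete $ou_i$ for all $i\in I$. For each such $i$, this destroys weight $\lambda\delta_is$ and raises the contribution of its decoy links to $t_i\psi(a-1)$, an increase of $t_ih$. Nothing else changes, so (1) proves the first claim.

Second, take any attack with at most $K$ edges. Let $I$ be the set of $i$ for which $ou_i$ is deleted. Let $j_i$ count the other deleted edges at $u_i$, and let $q_i$ count the deleted edges between its ordinary neighbors and its decoys. Then $|I|+\sum_i(j_i+q_i)\le K$. The contribution of the links $u_iu_j$ falls by at most $\lambda s\big(\sum_{i\in I}\delta_i-\nu(I)\big)$.

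Fix $i$ and let $x$ be the new degree of $u_i$. Its decoy links now contribute at least
$$t_i(a-1-j_i)\sigma(x,b)-q_iRs.$$
If $i\in I$, then $x=a-1-j_i$. By (2) and $t_i\psi(a-1)\le2a\lambda\Delta s$, the first term is
$$t_i\psi(x)\ge t_i\psi(a-1)\left(1-\frac{2\gamma j_i}{a}\right)\ge t_i(a-1)p+t_ih-4\lambda\Delta s\gamma j_i.$$
If $i\notin I$, then $x=a-j_i$, and (2) gives $\psi(x)\ge p(a-2\gamma j_i)$. The first term is now
$$t_i\left(1-\frac1x\right)\psi(x)\ge t_ip\left(a-1-\frac{j_i}{x}-2\gamma j_i\right)\ge t_i(a-1)p-4\lambda\Delta s\left(\gamma+\frac1a\right)j_i.$$
The gain is therefore at most
$$\sum_{i\in I}(\lambda\delta_is-t_ih)-\lambda s\,\nu(I)+s\sum_i\big(Rq_i+4\lambda\Delta(\gamma+1/a)j_i\big).$$
The upper bound in (1) proves the second claim. ∎

**Theorem 1.** *Fix $\varepsilon>0$ and an integer $B\ge1$. For Jaccard, Sørensen, Hub Promoted, Hub Depressed and Leicht, it is NP-hard to achieve gain $\mathrm{OPT}_k/k^{1-\varepsilon}$, even on separated trees and even if $k^B$ deletions are allowed. With unit weights and $k$ deletions, factor $k^{1/2-\varepsilon}$ is NP-hard.*

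*Proof.* Let $a\ge4K$. For $x\le a$ we have the following values.

| Metric | $b$ | $\sigma(x,b)$ | $s$ | $\eta(x,b)$ |
|---|---|---|---|---|
| Jaccard | $1$ | $1/x$ | $1/(2a-1)$ | $1$ |
| Sørensen | $1$ | $2/(x+1)$ | $1/a$ | $1-1/x$ |
| Hub Promoted | $a$ | $1/x$ | $1/a$ | $1$ |
| Hub Depressed | $1$ | $1/x$ | $1/a$ | $1$ |
| Leicht | $a$ | $1/(ax)$ | $1/a^2$ | $1$ |

In each case $(a,b)$ is $(K,2/a,3)$-flat. With $a=12\lambda\Delta K$, the error term inside the brackets of Lemma 1 is at most $7K$.

Take $\Gamma$ from Fact A and set $k=\lceil n^{1-\xi}\rceil$. Here $n$ is the number of vertices before any blow-up.

For the first statement, blow up by 2 and set $K=k^B$ and $M=\lambda=7K$. If $\alpha\ge k$, then $\mathrm{OPT}_k\ge s\lambda k$. If $\alpha\le n^\xi$, then any $K$ deletions gain at most $s(\lambda\alpha+7K)\le2s\lambda n^\xi$. The ratio exceeds $k^{1-\varepsilon}$ for small $\xi$ and large $n$.

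For the second statement, set $K=k$, $\lambda=1$ and $M=\lceil\sqrt k\rceil$, and blow up by $M+1$. Turán's theorem gives $\nu(I)\ge|I|^2/(2\alpha)-|I|/2$, so
$$M|I|-\nu(I)\le(M+\tfrac12)^2\alpha/2\le4k\alpha.$$
The two cases now give $\mathrm{OPT}_k\ge sk^{3/2}$ and $\mathrm{OPT}_k\le11skn^\xi$. ∎

For RA and Salton, lowering one degree cancels only half the benefit of a deletion. An edge has two endpoints, however, and our second reduction uses both.

**Theorem 2.** *For RA and Salton, every constant factor is NP-hard, even on trees. Moreover, there is a constant $c_1>0$ such that no polynomial-time algorithm has factor $(\log|E|)^{c_1}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$.*

*Proof.* Take $\Gamma$ and $k$ from Fact B. Set $\Delta=2^{c_0r}$ and $L=3\Delta2^r$. Choose a perfect square $d$ between $nL(L+3)$ and $4nL(L+3)$, and let $D=d-n(L+1)$. Build a tree as follows.

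- Start with the *skeleton*, a complete $D$-ary tree with levels $0,\dots,L$ and root $o$.
- Attach leaves $u_1,\dots,u_n$ to $o$. For each $i$, attach to $o$ another $L$ leaves, the *companions* of $u_i$.
- Attach $L$ *marked* leaves to every other skeleton node, and then enough unmarked leaves to make its degree $d$.

Every skeleton node has degree $d$. Each target link will have exactly one wedge, so we specify the initial weight of that wedge. The resulting weights $\omega_{uv}$ are rational.

For each edge $ij$ of $\Gamma$, create the target link $u_iu_j$ with wedge weight 1. Link $u_i$ to each of its companions with wedge weight $(\Delta-\delta_i)/L$.

Put $A_l=2(\Delta-1)(1-l/L)$. Each skeleton node $z$ at a level $l<L$ receives a further set of target links, its *ballast*:

- For Salton, link $z$ to every marked leaf of every skeleton child of $z$, with wedge weight $A_l/L$. The total is $A_lD$.
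- For RA, link every two skeleton children of $z$, with wedge weight $A_l/(D-1)$. The total is $A_lD/2$.

Each edge $ou_i$ has load $\Delta$. A skeleton edge between levels $l$ and $l+1$ has load $A_l$. Every other edge has load at most $2\Delta/L$.

First, suppose $I$ is an independent set of size $k$, and delete $ou_i$ for $i\in I$. This destroys weight $\Delta k$. The root's ballast is multiplied by $\sqrt{d/(d-k)}$ for Salton and by $d/(d-k)$ for RA. In both cases it rises by at most
$$\frac{A_0Dk}{2(d-k)}\le(\Delta-1)k.$$
For RA, the other wedges centered at $o$ also rise, by at most $\Delta nk/(d-k)\le k/2$ in total. Nothing else changes. Hence $\mathrm{OPT}_k\ge k/2$.

Second, take any attack with at most $k$ edges. Suppose a skeleton node at level $l$ loses $j$ edges. Each deletion destroys at most $A_l$ of the initial weight of its ballast. Each surviving wedge of that ballast is multiplied by at least $1+j/(2d)$ for Salton and at least $1+j/d$ for RA. So the surviving wedges rise by at least
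$$jA_l\frac{D-2k}{2d}\ge j\pi_l,\qquad\text{where }\ \pi_l=\frac{A_l}{2}\left(1-\frac1L\right)\ge\frac{A_l}{2}-\frac\Delta L.$$
This also holds at level $L$, where $A_L=0$. The ballasts are disjoint, so we may charge a deleted edge $\pi_l$ for each of its endpoints that is a skeleton node at level $l$. A skeleton edge then contributes to the gain at most
$$A_l-\pi_l-\pi_{l+1}\le\frac{A_l-A_{l+1}}2+\frac{2\Delta}L\le\frac{3\Delta}L.$$
Let $I$ be the set of $i$ for which $ou_i$ is deleted. These edges together contribute at most
$$\Delta|I|-\nu(I)-\pi_0|I|\le\alpha+|I|\Delta/L.$$
Every remaining edge contributes at most its load. Thus $\mathrm{OPT}_k\le\alpha+3\Delta k/L=\alpha+k/2^r$.

The gap between satisfiable and unsatisfiable formulas is at least $2^{r-2}$, and the instance has size $d^{O(L)}$. Taking $r$ constant proves the first statement. Taking $r=\lceil\log_2\log_2N\rceil$ gives size $2^{\mathrm{polylog}\,N}$ and gap at least $(\log_2N)/4$, which proves the second. ∎

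### 3.3 Practical Attacks

The algorithm *Greedy-Gain* runs for at most $k$ rounds. In each round it deletes the edge that decreases the current value of $f$ the most, and it stops if no edge decreases $f$. Let $\kappa=1-1/\mathrm e$, and let $\ell^*$ be the maximum load in the current graph. The analysis reduces to a statement about single deletions.

**Lemma 2.** *Let $0<\rho\le1$. Suppose that in every spanning subgraph of $G$ with $\ell^*>0$, some edge has gain at least $\rho\ell^*$. Then Greedy-Gain has factor $1/(\rho\kappa)$.*

*Proof.* If the algorithm stops early, then $\ell^*=0$. So $f=0$ and the attack is optimal.

Otherwise, let $\ell^*_t$ be the maximum load after $t$ rounds, and put $P_t=\sum_{i<t}\ell^*_i$. The wedges destroyed by an optimal attack have total initial weight at least $\mathrm{OPT}_k$. Wedge weights never decrease. Hence those that the algorithm has already destroyed have initial weight at most $P_t$. The rest are covered by $k$ edges and have initial weight at most $k\ell^*_t$. Therefore
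$$\mathrm{OPT}_k\le P_t+k\ell^*_t.\tag{3}$$
This gives $\mathrm{OPT}_k-P_{t+1}\le(1-1/k)(\mathrm{OPT}_k-P_t)$, so $P_k\ge\kappa\,\mathrm{OPT}_k$. The algorithm gains at least $\rho P_k$. ∎

Say that a wedge is *owned* by its two ends under a WCN metric, and by its center under a CND metric. Its weight depends only on the neighborhoods of its owners, and each of its two edges contains exactly one owner.

For $e=xy$, let $\ell_x(e)$ be the weight of the wedges through $e$ that are owned by $x$. Then $\ell(e)=\ell_x(e)+\ell_y(e)$. Let $\bar\ell_x(e)$ be the average of $\ell_x(e')$ over the edges $e'\ne e$ at $x$, or zero if there are none. We extend the notation $\theta$ by setting $\theta=0$ for CN, $\theta=1/2$ for RA, and $\theta=1$ for Jaccard.

**Lemma 3.** *For CN, RA, Jaccard, and every homogeneous metric with $\theta\le1$, each edge $e=xy$ satisfies*
$$F(\{e\})\ge\ell(e)-\theta\big(\bar\ell_x(e)+\bar\ell_y(e)\big).$$

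*Proof.* The deletion destroys weight $\ell(e)$. Only surviving wedges owned by $x$ or $y$ can change weight. None is owned by both, since $xy\notin H$. It suffices to show that those owned by $x$ rise by at most $\theta\bar\ell_x(e)$. Let $d=d(x)$. We may assume $d\ge2$.

For a WCN metric, these wedges have total weight $(d-1)\bar\ell_x(e)$. For a homogeneous metric, each is multiplied by at most $(d/(d-1))^\theta\le1+\theta/(d-1)$. For Jaccard, the union of the neighborhoods has size at least $d$ and loses at most one node, so the same bound holds with $\theta=1$.

For a CND metric, each wedge owned by $x$ uses two edges at $x$. The surviving weight is therefore
$$\tfrac12\big((d-1)\bar\ell_x(e)-\ell_x(e)\big).\tag{4}$$
It is multiplied by $1+1/(d-1)$ for RA and is unchanged for CN. ∎

**Theorem 3.** *On arbitrary instances, Greedy-Gain has factor*

1. *$1/((1-2\theta)\kappa)$ for CN and for homogeneous metrics with $\theta<1/2$;*
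2. *$10/\kappa$ for AA;*
3. *$4(\lceil\log_2|E|\rceil+1)/\kappa$ for RA and Salton;*
4. *$|E|$ for Jaccard, Sørensen and Hub Depressed.*

*Proof.* For the first three parts we verify the hypothesis of Lemma 2.

*Part 1.* By Lemma 3, an edge of maximum load has gain at least $(1-2\theta)\ell^*$.

*Part 2.* Let $e=xy$ have maximum load, and let $d=d(x)$. Wedges owned by $x$ survive only if $d\ge3$. They are then multiplied by $1+\epsilon_d$, where
$$\epsilon_d=\frac{\ln d}{\ln(d-1)}-1\le\frac1{(d-1)\ln(d-1)}.$$
We have $\epsilon_d\le(d-2)\epsilon_d\le0.6$. This follows by direct evaluation for $3\le d\le6$, and from $1/\ln6<0.6$ for $d\ge7$. By (4), the rise at $x$ is at most
$$\frac{\epsilon_d}2\big((d-2)\ell^*+\ell^*-\ell_x(e)\big)\le0.3\,\ell^*+0.3\big(\ell^*-\ell_x(e)\big).\tag{5}$$
Since $\ell_x(e)+\ell_y(e)=\ell^*$, the rises at $x$ and $y$ total at most $0.9\ell^*$. So $e$ has gain at least $\ell^*/10$.

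*Part 3.* Lemma 3 no longer guarantees a positive gain for an edge of maximum load. We instead average over all edges, weighting each by a high power of its load. Let $p=\lceil\log_2|E|\rceil$ and $Z_j=\sum_e\ell(e)^j$. For edges $e\ne e'$ at a node $x$, Young's inequality gives
$$\ell(e)^p\,\ell_x(e')\le\frac{p\,\ell(e)^{p+1}+\ell_x(e')^{p+1}}{p+1}.$$
Average over $e'$, and then sum over $e$ and $x$. Since $\ell_x(e)^{p+1}+\ell_y(e)^{p+1}\le\ell(e)^{p+1}$ for $e=xy$, we obtain
$$\sum_x\sum_{e\ni x}\ell(e)^p\,\bar\ell_x(e)\le\frac{2p+1}{p+1}Z_{p+1}.$$
Lemma 3 with $\theta=1/2$ now yields
$$\sum_e\ell(e)^pF(\{e\})\ge\frac{Z_{p+1}}{2(p+1)}.$$
By Hölder's inequality, $Z_p\le|E|^{1/(p+1)}Z_{p+1}^{p/(p+1)}\le2Z_{p+1}^{p/(p+1)}$. Hence some edge has gain at least
$$\frac{Z_{p+1}}{2(p+1)Z_p}\ge\frac{Z_{p+1}^{1/(p+1)}}{4(p+1)}\ge\frac{\ell^*}{4(p+1)}.$$

*Part 4.* Consider a target link whose ends have degrees $x,y$ and $c\ge1$ common neighbors. Sum the decrease in its similarity over all single deletions.

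For Sørensen and Hub Depressed, the sum is $\mathsf{Sim}\cdot(2-\eta(x,y)-\eta(y,x))$. For Sørensen, $\eta(x,y)=(x-1)/(x+y-1)$. For Hub Depressed, $\eta(x,y)$ is 1 if $x>y$ and 0 otherwise. For Jaccard, the sum is $\mathsf{Sim}\cdot\big(2-\frac{g-c}{g-1}\big)$, with the fraction read as zero when $g=1$.

In each case the sum is at least $\mathsf{Sim}$. So $\sum_eF(\{e\})\ge f(G)\ge\mathrm{OPT}_k$, and the first round already gains at least $\mathrm{OPT}_k/|E|$. ∎

### 3.4 Tractable Special Cases

#### 3.4.1 Separated Targets

The construction in Theorem 2 uses edges that join two target nodes. Without such edges, RA and Salton admit constant-factor attacks.

**Theorem 4.** *On separated instances, Greedy-Gain has factor $2/\kappa$ for RA and Salton, $10/(7\kappa)$ for AA, and $1/((1-\theta)\kappa)$ for every homogeneous metric with $\theta<1$.*

*Proof.* All ends of wedges are target nodes, and no center is a target node. So exactly one endpoint $x$ of a maximum-load edge $e$ owns any wedges, and $\ell_x(e)=\ell^*$. Lemma 3 gives gain at least $(1-\theta)\ell^*$. For AA, (5) gives gain at least $0.7\ell^*$. Deletions preserve separation, so Lemma 2 applies. ∎

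The thresholds on $\theta$ in Theorems 3 and 4 are both exact.

**Theorem 5.** *Assume $\mathrm P\ne\mathrm{NP}$. For a homogeneous metric, Prob-Gain has a polynomial-time constant-factor algorithm*

1. *on separated instances if and only if $\theta<1$;*
2. *on arbitrary instances if and only if $\theta<1/2$.*

*Proof.* Only hardness remains to be shown. Fix a constant $r$ and take $\Gamma,k$ from Fact B.

*Part 1.* Let $\theta\ge1$. Blow up $\Gamma$ by 2, let the constant $\Delta$ bound its degrees, and put $\gamma=2^{-r}/(8\Delta)$. Choose an interval $J=[x_1,x_0]$, with $0<x_1<x_0$ and $x_0$ rational, on which $g(\cdot,1)$ is $C^1$ with local elasticity at least $1-\gamma/2$.

Choose integers $a,b=O(k)$ with $a/b=x_0$, $a\ge\max(4k,4/\gamma)$ and $(a-k-1)/b\in J$. For $a-k\le x\le a$,
$$\eta(x,b)\ge(x-1)\left(1-\frac\gamma2\right)\ln\frac{x}{x-1}\ge\left(1-\frac\gamma2\right)\left(1-\frac1x\right)\ge1-\gamma.$$
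By homogeneity, $\sigma(x,b)/\sigma(a,a)=g(x_0,x_0)/g(x/b,1)$, which lies between two positive constants. Also $\eta(a,b)$ is bounded, because the local elasticity is bounded on $J$. So $(a,b)$ is $(k,\gamma,R)$-flat for a constant $R$.

Apply Lemma 1 with $K=k$ and $M=\lambda=\lceil2^{r+1}R\rceil$. The two cases give $\mathrm{OPT}_k\ge s\lambda k$ and $\mathrm{OPT}_k\le3s\lambda k/2^r$.

*Part 2.* Let $\theta\ge1/2$, and take $\Delta$ and $L$ as in Theorem 2. Choose a rational $x_0$ at which the local elasticity $\eta_0$ exists and is at least $1/2-1/L$. Use the Salton construction of that proof with three changes:

- Take $d$ to be a large constant multiple of $n$ such that $b=d/x_0$ is an integer.
- Attach $b-1$ new leaves to each marked leaf.
- Set $A_l=(\Delta-1)(1-l/L)/\eta_0$, which is at most $3\Delta$.

By homogeneity, uniformly for $j\le n$ as $d/n\to\infty$,
$$\frac{\sigma(d-j,b)}{\sigma(d,b)}=\frac{g(x_0,1)}{g(x_0(1-j/d),1)}=1+(\eta_0+o(1))\frac jd.$$
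Fix $d/n$ sufficiently large. An independent set of size $k$ then raises the root's ballast by at most $k(\Delta-1/2)$, so it gains at least $k/2$.

For an arbitrary attack, the charging argument holds with $\pi_l=\eta_0A_l(1-1/L)\ge\eta_0A_l-\Delta/L$. A skeleton edge contributes at most
$$\frac{A_l-A_{l+1}}2+\frac{A_l+A_{l+1}}L+\frac{2\Delta}L\le\frac{10\Delta}L.$$
The edges $ou_i$ obey the same bound as before, and all other loads are at most $3\Delta/L$. In the unsatisfiable case, therefore, $\mathrm{OPT}_k\le\alpha+10\Delta k/L\le5k/2^r$. Rounding the weights to polynomially many bits changes these bounds negligibly.

In both parts the gap grows without bound with $r$. ∎

For example, suppose common neighbors are normalized by the power mean $((x^p+y^p)/2)^{1/p}$. The local elasticity is $x^p/(x^p+1)$, so $\theta=1$ for every $p\ne0$. Thus, unless P = NP, *the geometric mean is the only power mean that admits constant-factor attacks on separated instances.*

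#### 3.4.2 Large Budgets

In Theorem 1, the attacker cannot afford to delete all edges at any node $u_i$. Such high-degree targets are essential to that result.

Let $d_{\max}$ be the largest degree of a target node in a separated instance. The algorithm *Greedy-Isolate* takes an integer $\tau\ge1$. In each round it finds an edge $e$ of maximum load, with target endpoint $u$. If $\bar\ell_u(e)\le\ell^*/2$, it deletes $e$. Otherwise it deletes every edge at $u$. It stops once $\ell^*=0$ or at least $\tau$ edges have been deleted.

**Theorem 6.** *On separated instances, for each of the six WCN metrics, Greedy-Isolate deletes at most $\tau+d_{\max}-1$ edges and gains at least $\frac12(1-\mathrm e^{-\tau/k})\,\mathrm{OPT}_k$. In particular, if $k\ge2d_{\max}$, then choosing $\tau=k-d_{\max}+1$ respects the budget and gives factor less than $5.1$.*

*Proof.* The bound on the number of deletions is immediate. We claim that each round gains at least $\ell^*/2$ per deleted edge.

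If only $e$ is deleted, this follows from Lemma 3, because the other endpoint of $e$ owns no wedge. If $u$ is isolated, no other target node loses a neighbor, so no surviving wedge changes weight. Each destroyed wedge uses exactly one edge at $u$. The gain is therefore $\ell^*+(d(u)-1)\bar\ell_u(e)\ge d(u)\ell^*/2$.

Credit each deleted edge with the value of $\ell^*$ at the start of its round, and let $P$ be the total credit so far. As in (3), we have $\mathrm{OPT}_k\le P+k\ell^*$ at the start of a round. This remains true as the credits of that round are added. So each credit replaces $\mathrm{OPT}_k-P$ by at most $(1-1/k)$ times its previous value.

At termination, either $f=0$ or $P\ge(1-\mathrm e^{-\tau/k})\,\mathrm{OPT}_k$. In the first case the gain is at least $\mathrm{OPT}_k$, and in the second it is at least $P/2$. ∎

## 4 Conclusion

The normalization of a local metric determines how well an efficient attacker can approximate the best attack. Under standard complexity assumptions, the best factor is constant for CN and AA, $(\log|E|)^{\Theta(1)}$ for RA and Salton, and at least polynomial in the budget for the other five metrics. For homogeneous metrics, constant factors end exactly at elasticity $1/2$ on arbitrary instances and at elasticity $1$ on separated ones.

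These are worst-case results, and we report no experiments. In the hard instances the optimal gain is small compared with the total similarity, so they do not rule out good additive approximations. We have not determined the exact exponents in the logarithmic and polynomial classes, and we give no general upper bound for Hub Promoted or Leicht.
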